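\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}

\title{Two-Sided Error Estimates for the Approximation Operators
of Steep Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $S_\la$ be the exponential type operators of a steep natural exponential
family on the line with variance function $v$. We determine the uniform error
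$\|S_\la f-f\|$ up to absolute constants, for each $\la$ separately and with no
further assumption on $v$, for a class of functions $f$ that contains all
bounded continuous ones. The error is equivalent to a second order modulus of
smoothness defined by the convex solution of $S_\la\Psi=\Psi+1$. It follows that
$\|S_{n'}f-f\|\le15\|S_nf-f\|$ for integers $n'\ge n$. We then show that the
errors are equivalent to the usual $K$-functional with weight $v$ if and only if
the mean, as a function of the natural parameter, satisfies a one-sided doubling
condition. The condition holds for every steep family that is infinitely
divisible or has an algebraic variance function, and we give a family for which
it fails.
\end{abstract}

\noindent
\fbox{\begin{minipage}{4.5in}
{\it Running Title}. Error of Exponential Operators\vskip2pt
\noindent{\it Mathematics Subject Classification}.
Primary: 41A36, 41A27. Secondary: 41A25, 62E10, 60E15\vskip2pt
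\noindent{\it Key words and phrases}. Exponential operators, variance function,
strong converse inequality, $K$-functional, convex minorant, likelihood ratio
\end{minipage}}
\bigskip

\section{Introduction}
\subsection{Exponential Operators and Converse Inequalities}
May \cite{May} and Ismail and May \cite{IM} studied the operators
\begin{equation}\label{S}
S_\la f(m)=\int f(u)\,W_\la(m,du),\qquad
\frac{\partial W_\la}{\partial m}=\la\,\frac{u-m}{v(m)}\,W_\la ,
\end{equation}
whose kernels are probability measures. The choices $v(m)=1$, $m$, $m(1-m)$,
$m(1+m)$ and $m^2$ give the operators of Weierstrass, Sz\'asz, Bernstein,
Baskakov and Post--Widder. Bryc and Ismail \cite[Proposition 1.1]{BI} showed
that the sample means of any natural exponential family satisfy \eqref{S}, with
$v$ the variance function. The class is therefore very large: it has a member
for every non-degenerate law with exponential moments.

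The basic question about these operators is how the error $\|S_\la f-f\|$ is
related to the smoothness of $f$. Local inverse and saturation theorems go back
to \cite{May}, and global theorems for particular classes of $v$ are in
\cite{Sato,Tot88}. Asymptotic expansions for smooth $f$ and general $v$, at a
point or on compact sets, are in \cite{Abel,Vol}. The most precise answer one
can hope for is
\begin{equation}\label{typeA}
\Gamma^{-1}K(f,1/\la)\le\|S_\la f-f\|\le 2K(f,1/\la),
\end{equation}
where
\begin{equation}\label{K}
K(f,\delta)=\inf_g\big\{\|f-g\|+\delta\|vg''\|\big\}.
\end{equation}
The norms are supremum norms on the open interval of means, and $g'$ is locally
absolutely continuous. The left inequality in \eqref{typeA} is the difficult
one. Ditzian and Ivanov \cite{DI} call it a strong converse inequality of type
A. Totik \cite{Tot94} obtained it for the Bernstein, Sz\'asz and Baskakov
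operators, and Knoop and Zhou \cite{KZ} gave another proof for the Bernstein
operators. Further operators and sufficient conditions are treated in
\cite{Tot94b,AS,San}, and explicit asymptotic constants for the Bernstein
operators are in \cite{AC}. See \cite[\S8]{Dit} for a survey. We have found in
this literature neither a lower estimate for a general variance function nor a
description of the $v$ for which \eqref{typeA} holds.

We give both, for all steep families.
\begin{enumerate}
\item Theorem \ref{main} determines $\|S_\la f-f\|$ within a factor of $28$, for
bounded continuous $f$ and for a larger class $\cC_\la$ defined below. The
modulus of smoothness in it is built from one convex function attached to the
operator.
\item Theorem \ref{criterion} gives a necessary and sufficient condition on $v$
for \eqref{typeA}. It also shows that it is enough to test \eqref{typeA} on the
functions $|x-t|$.
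\item Theorem \ref{classes} verifies this condition when $v$ is monotone near
each end of its domain. This covers steep families with polynomial or algebraic
$v$, such as $1+m^2$, the cubics of \cite{LM} and the $\eps$-deformations of
\cite[\S2.1]{BI}, and all steep infinitely divisible families. For large $\la$
the constant $\Gamma$ is then absolute.
\end{enumerate}

The main step is Theorem \ref{almost}, which says that a function with
$S_\la\varphi-\varphi$ between two positive constants is close to a convex
function. Its proof uses no iterates of $S_\la$ and no estimates of derivatives
of $S_\la f$. Adding a convex comparison function to $f$ and looking at an
extremum is the parabola technique of Baj\v sanski and Bojani\'c \cite{BB}; see
also \cite{Tot94b}. The use of contact points with the convex minorant resembles
the nonlocal Aleksandrov--Bakelman--Pucci estimate in \cite{CS}. We combine
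these ideas with the monotonicity of likelihood ratios, and this makes the
constants independent of the family.

\subsection{Steep Exponential Families}
The facts in this subsection are standard, see \cite[Chapter 9]{BN} and
\cite{Jor}. Let $\mu$ be a non-degenerate positive measure on $\R$ and
$\kappa(\theta)=\ln\int e^{\theta u}\mu(du)$. Assume that the interior
$\Theta=(\theta_-,\theta_+)$ of $\{\kappa<\infty\}$ is not empty. Then $\kappa'$
maps $\Theta$ onto an interval $I=(A,B)$. For $m=\kappa'(\theta_m)\in I$ put
$$
P_m(du)=e^{\theta_mu-\kappa(\theta_m)}\mu(du),\qquad v(m)=\kappa''(\theta_m).
$$
The family is \emph{steep} if $|\kappa'|\to\infty$ at each finite end of
$\Theta$, that is, if $\int dm/v(m)$ diverges at each finite end of $I$. This
holds if and only if $I$ is the interior of the convex hull of the support of
$\mu$. \emph{All families in this paper are assumed steep.} Otherwise, as for
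$v(m)=m/(1-m)$ in \cite[\S2.2]{BI}, the operator uses values of $f$ outside the
closure of the interval on which it approximates $f$.

The function $H(x)=\sup_\theta\{\theta x-\kappa(\theta)\}$ satisfies
$H'(m)=\theta_m$ and $H''=1/v$ on $I$. It is finite exactly on the interval $J$
consisting of $I$ and those ends of $I$ that are atoms of $\mu$, and it is
continuous on $J$. We have $P_m(J)=1$. If $B\in J$, then $P_m\{B\}\to1$ as
$m\uparrow B$, and similarly at $A$. Put
$$
D(x,m)=H(x)-H(m)-\theta_m(x-m)\ge0,\qquad x\in J,\ m\in I.
$$
For $x,m\in I$ the likelihood ratio
\begin{equation}\label{LR}
\frac{dP_x}{dP_m}(u)=e^{D(u,m)-D(u,x)}=\text{const}\cdot e^{(\theta_x-\theta_m)u}
\end{equation}
increases in $u$ if $x>m$ and decreases if $x<m$. The number $D(x,m)$ is the
relative entropy of $P_x$ with respect to $P_m$, so Pinsker's inequality reads
\begin{equation}\label{Pinsker}
D(x,m)\ge2\,\TV(x,m)^2,\qquad \TV(x,m):=\sup_U|P_x(U)-P_m(U)|.
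\end{equation}

Let $\Lambda$ be the set of $\la>0$ for which $\exp(\la\kappa(\theta/\la))$ is
the Laplace transform of a positive measure. It contains $1,2,\dots$, and it is
$(0,\infty)$ for infinitely divisible families. For $\la\in\Lambda$ this measure
generates the family $W_\la(m,du)$ of \eqref{S}. The new family is steep and has
the same $I$ and $J$, while $v$ and $H$ are replaced by $v/\la$ and $\la H$.
Hence a statement about all steep families need only be proved for $\la=1$.

\subsection{The Upper Estimate}
Let $\cC_\la$ be the linear space of functions $f:J\to\R$ that are continuous on
$I$ and can be written as
$$
f=f_0+\psi_1-\psi_2,
$$
where $f_0$ is bounded, $\psi_1,\psi_2$ are convex on $J$, and
$S_\la\psi_i-\psi_i$ are bounded on $I$. The following easy proposition shows
that this space contains every continuous $f$ for which \eqref{K} is finite.

\begin{prop}\label{direct}
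If $f$ is continuous on $J$ and $K(f,1)<\infty$, then for all $\la\in\Lambda$ we
have $f\in\cC_\la$ and $\|S_\la f-f\|\le2K(f,1/\la)$.
\end{prop}
\begin{proof}
Let $\la=1$. Chernoff's bound, applied on each side of $m$, gives
$P_m\{u:D(u,m)>y\}\le2e^{-y}$. Therefore
\begin{equation}\label{SH}
0\le S_1H(m)-H(m)=\int D(u,m)P_m(du)\le1+\ln2<2 .
\end{equation}
Let $\|f-g\|$ and $N=\|vg''\|$ be finite. The functions $NH\pm g$ are convex on
$I$ and bounded near each point of $J\setminus I$, so $g$ extends continuously
to $J$. They have affine minorants and their sum is $2NH$, so both are
integrable. Jensen's inequality gives $|S_1g-g|\le N(S_1H-H)\le2N$. This proves
the estimate, and $f=(f-g)+(NH+g)-NH$ belongs to $\cC_1$.
\end{proof}

\subsection{Notation}
We write $S=S_1$, $\cC=\cC_1$ and $Sf(m)=E_mf(X)$, where $X$ has law $P_m$ under
$E_m$. By $E_m[f;U]$ we mean $\int_Uf\,dP_m$. For $a<b<c$ in $J$ the second
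difference $T=T_{a,b,c}$ is
$$
Tf=\frac{c-b}{c-a}f(a)+\frac{b-a}{c-a}f(c)-f(b).
$$
A convex function $\psi$ on $J$ defines the modulus of smoothness
\begin{equation}\label{Omega}
\Omega(f;\psi)=\sup_T\frac{|Tf|}{1+T\psi}.
\end{equation}
The greatest convex minorant of $\varphi$ is denoted by $\hat\varphi$. On the
line it is the infimum of $\varphi$ and its chords. Thus $\hat\varphi=\varphi$
on $J\setminus I$, and for $M\ge0$
\begin{equation}\label{env}
T\varphi\ge-M\ \text{ for all }T\quad\Longleftrightarrow\quad
\hat\varphi\le\varphi\le\hat\varphi+M .
\end{equation}

\section{Almost Convex Functions}
Every convex function satisfies $S\varphi\ge\varphi$. The next theorem is an
approximate converse.

\begin{thm}\label{almost}
For every steep family, if $\varphi\in\cC$ and
$\delta\le S\varphi-\varphi\le L$ on $I$ for some $\delta>0$, then
$T\varphi\ge-7L$ for all $T$.
\end{thm}
\begin{proof}
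We may take $L=1$. In Steps 1--3 we assume in addition that $\varphi$ is the sum
of a convex and a bounded function. Then $M=\sup_J(\varphi-\hat\varphi)$ is
finite. Suppose that $M>7$.

Choose $b$ with $\varphi(b)-\hat\varphi(b)>M-\delta$. Necessarily $b\in I$. Let
$\ell$ be a supporting line of $\hat\varphi$ at $b$, and put $F=\varphi-\ell$
and $w=\hat\varphi-\ell=\hat F$. Then
\begin{equation}\label{F}
0\le w\le F\le w+M,\qquad w(b)=0,\qquad F\le SF\le F+1\ \text{ on }I,
\end{equation}
and
\begin{equation}\label{contra}
SF(b)\ge F(b)+\delta>M .
\end{equation}
Let
$$
U=\{x\in J:\ x>b,\ F(y)>M\text{ for some }y\in[b,x]\},
$$
and let $U'$ be the corresponding set to the left of $b$. Then
$\{F>M\}\subset U\cup U'$. By \eqref{contra}, $U$ and $U'$ are not both empty.

\smallskip
\emph{Step 1. If $U\ne\emptyset$, there is $c\in I$ with $c>b$, $F(c)=0$ and
$F\le M$ on $[b,c]$.}

By \eqref{F}, $w$ is positive somewhere to the right of $b$. Hence
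$c=\sup\{x:w(x)=0\}$ belongs to $J$, and $F\le M$ on $[b,c)$. We claim that $F$
has infimum $0$ on every neighborhood of $c$ in $J$. Suppose instead that $F$ is
bounded away from $0$ on $J\cap(c-r,c+r)$. For $x\in J$ with $x\ge c+r$ we have
$F(x)\ge w(x)\ge w(c+r)(x-c)/r$, where $w(c+r)>0$. So $F\ge\tau(x-c+r)_+$ on $J$
for some $\tau>0$. The same bound then holds for $w=\hat F$, contrary to the
definition of $c$.

If $c=B$, then $U\ne\emptyset$ forces $F(B)>M$, so there are $x_k\uparrow B$
with $F(x_k)\to0$. But $F(B)P_{x_k}\{B\}\le SF(x_k)\le F(x_k)+1$ then gives
$F(B)\le1$. Thus $c\in I$, and $F(c)=0$ by continuity. Since $F(b)>0$, we have
$c>b$.

\smallskip
\emph{Step 2. If $U\ne\emptyset$, then $P_c(U)\le2/3$.}

We have $SF(c)\le1$, so $P_c(F>3)\le1/3$. If $P_c(U)>2/3$, then
$U\cap\{F\le3\}$ has $P_c$-measure greater than $1/3$. Taking a point of this
set at or near its infimum, we find $y$ with
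$$
y\in U,\qquad F(y)\le3,\qquad P_c(X\ge y)>1/3 .
$$
Let $c\le x<y$. The ratio $dP_x/dP_c$ is nondecreasing, so its value at $y$ is
at most $1/P_c(X\ge y)<3$. Hence
$$
E_x[F;X\le y]\le3\,SF(c)\le3 .
$$
If $y\in I$, the ratio $dP_x/dP_y$ is decreasing, and by \eqref{LR} its value at
$y$ is $e^{-D(y,x)}\le1$. Hence
$$
E_x[F;X>y]\le SF(y)\le4 .
$$
If $y=B$, this expectation is zero. In both cases $F(x)\le SF(x)\le7<M$.
Together with Step 1 this gives $F\le M$ on $[b,y]$, which contradicts $y\in U$.

\smallskip
\emph{Step 3. Comparison of $P_b$ with the laws at the contact points.}

If $U\neq\emptyset$, let $\beta$ be the value of the decreasing function
$dP_b/dP_c$ at $\inf U$. Then $P_b\le\beta P_c$ on $U$ and $P_b\ge\beta P_c$ on
$J\setminus U$. If $U=\emptyset$, put $\beta=0$. Define $\beta'$ in the same way
from $U'$ and the contact point to the left of $b$, so that
$E_b[F;U']\le\beta'$. By symmetry we may assume $\beta\ge\beta'$, and then
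$\beta>0$. Using Step 2 we get
\begin{align*}
E_b(F-M)_+&\le\beta E_c[F;U]+\beta,\\
E_b(M-F)_+&\ge\beta E_c[(M-F)_+;J\setminus U]
\ge\beta\big(M/3-E_c[F;J\setminus U]\big).
\end{align*}
Subtraction gives
$$
SF(b)-M\le\beta\big(SF(c)+1-M/3\big)\le\beta(2-M/3)<0 .
$$
This contradicts \eqref{contra}. So $M\le7$, and \eqref{env} proves the theorem
under the additional assumption.

\smallskip
\emph{Step 4. The additional assumption always holds.}

Write $\varphi=f_0+\psi_1-\psi_2$ with $S\psi_2-\psi_2\le N$. Fix
$[a_0,c_0]\subset I$. Let $\chi$ agree with $\psi_2$ on $[a_0,c_0]$ and follow
supporting lines of $\psi_2$ at $a_0$ and $c_0$ outside this interval. Both
$\chi$ and $\Phi=\psi_2-\chi$ are convex, so $0\le S\Phi-\Phi\le N$. Thus
$\varphi_1=\varphi+\Phi$ satisfies
\begin{equation}\label{phi1}
\delta\le S\varphi_1-\varphi_1\le1+N,\qquad \varphi_1=f_0+G,\qquad
G=\psi_1-\chi .
\end{equation}

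We claim that $G$ is the sum of a convex and a bounded function. If $A$ or $B$
is finite, this is clear, since then $\chi$ differs on $J$ from an affine
function by a bounded one. Let $I=\R$. The right derivative $G'$ is
nondecreasing on $(-\infty,a_0)$ and on $(c_0,\infty)$. Suppose that
$G'(x_1)>G'(x_2)$ for all $x_1<a_0$ and $x_2>c_0$. For a slope $\sigma$
separating these two sets of values, $G(x)-\sigma x$ is bounded above, and so is
$\varphi_1(x)-\sigma x$. At a point where the latter is within $\delta/2$ of its
supremum, the first inequality in \eqref{phi1} fails. Hence
$G'(x_1)\le G'(x_2)$ for some $x_1<a_0$ and $x_2>c_0$. Replacing $G'$ by the
constant $G'(x_1)$ on $[x_1,x_2)$ makes it nondecreasing and changes $G$ by a
bounded function. This proves the claim.

Steps 1--3 now give $T\varphi_1\ge-7(1+N)$. Since $\varphi_1=\varphi$ on
$[a_0,c_0]$ and this interval is arbitrary, $T\varphi\ge-7(1+N)$ for all triples
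in $I$. So on $I$ the function $\varphi$ is within a bounded distance of a
convex function. As $\varphi$ is bounded near each point of $J\setminus I$, this
convex function extends continuously to $J$. Thus Steps 1--3 apply to $\varphi$
itself.
\end{proof}

\section{The Error for an Arbitrary Steep Family}
\subsection{The Equation $S_\la\Psi=\Psi+1$}
To apply Theorem \ref{almost} we need a convex function whose error is the same
at all points.

\begin{prop}\label{Poisson}
For every steep family and $\la\in\Lambda$ there is a convex function
$\Psi_\la:J\to\R$ such that $S_\la\Psi_\la=\Psi_\la+1$ on $I$.
\end{prop}
\begin{proof}
Let $\la=1$. Suppose first that $\mu$ has finite support. Then $J=[A,B]$, and
$Sf$ extends continuously to $J$ with $Sf=f$ at $A$ and $B$.

The operator $S$ preserves convexity. This is known, compare \cite{Sha}, and the
argument is short. Let $b=pa+(1-p)c$ with $a<b<c$ in $I$. The signed measure
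$pP_a+(1-p)P_c-P_b$ annihilates affine functions. By \eqref{LR} its density with
respect to $P_b$ is convex, so the density is nonpositive on an interval
$[x_1,x_2]\subset J$ and positive on the rest of $J$. If $x_1=x_2$, the measure
is zero. Otherwise subtract from a convex $\psi$ the affine function that agrees
with it at $x_1$ and $x_2$. The product of the difference and the density is
nonnegative, so $T_{a,b,c}S\psi\ge0$.

Since $\inf_mP_m\{A,B\}>0$, the series $\Psi=-\sum_{k\ge0}S^k1_I$ converges
uniformly. The function $-1_I$ is convex on $J$, so $\Psi$ is convex, and
$S\Psi-\Psi=1_I$.

In the general case we may take $\mu=P_{m_0}$, so that $0\in\Theta$. Let $X$
have law $\mu$. Let $\mu_n$ be the law of $X_n=E[X\mid\mathcal F_n]$, where the
$\mathcal F_n$ are finite $\sigma$-fields increasing to $\sigma(X)$. Then
$X_n\to X$ almost surely, and $\mu_n$ has mean $m_0$ and is non-degenerate for
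large $n$. By Fatou's lemma and Jensen's inequality, the logarithm $\kappa_n$ of
its Laplace transform converges to $\kappa$ on $\Theta$. By convexity
$\kappa_n'\to\kappa'$ there.

Let $\Psi^{(n)}$ be the solution for $\mu_n$. After subtracting a supporting
line we have $\Psi^{(n)}\ge0$ and $\Psi^{(n)}(m_0)=0$. The measures
$\nu_n=\Psi^{(n)}\mu_n$ satisfy
\begin{equation}\label{nun}
\int e^{\theta u}\nu_n(du)
=e^{\kappa_n(\theta)}\big(\Psi^{(n)}(\kappa_n'(\theta))+1\big).
\end{equation}
In particular they are probability measures. For $m_0<x<B$ we have
$\liminf\mu_n(x,\infty)\ge\mu(x,\infty)>0$. So for large $n$ the function
$\Psi^{(n)}$ is defined at $x$, and $\Psi^{(n)}(x)\le1/\mu_n(x,\infty)$ is
bounded in $n$. The same holds for $A<x<m_0$. Along a subsequence, $\Psi^{(n)}$
therefore converges locally uniformly on $I$ to a convex function $\Psi\ge0$.

The right side of \eqref{nun} now converges on $\Theta$. By the continuity
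theorem for moment generating functions, $\nu_n$ converges weakly to a measure
$\nu$ with
\begin{equation}\label{nu}
\int e^{\theta u}\nu(du)=e^{\kappa(\theta)}\big(\Psi(\kappa'(\theta))+1\big),
\qquad\theta\in\Theta .
\end{equation}
By steepness $\nu$ is carried by the closure of $I$. On $I$ it equals $\Psi\mu$.

If $A\in J$, put $\Psi(A)=\nu\{A\}/\mu\{A\}$. For $A<x<m_0$ we have
$$
\nu[A,x]\ge\limsup\nu_n[A,x]\ge\limsup\Psi^{(n)}(x)\,\mu_n(-\infty,x)
\ge\Psi(x)\mu\{A\}.
$$
Letting $x\downarrow A$ gives $\Psi(A)\ge\Psi(A+)$. We treat $B$ in the same
way. Then $\Psi$ is convex on $J$, and $\nu=\Psi\mu$ on $J$.

Suppose that $A$ is finite and $A\notin J$. By \eqref{nu} and Jensen's
inequality,
$$
\nu\{A\}\,e^{\theta_mA-\kappa(\theta_m)}\le\Psi(m)+1-S\Psi(m)\le1 .
$$
As $\theta\to-\infty$ we have $e^{\kappa(\theta)-\theta A}\to\mu\{A\}=0$, so
$\nu\{A\}=0$. The same applies to $B$. Hence $\nu=\Psi\mu$, and \eqref{nu} is
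the required equation.
\end{proof}

\subsection{The Two-Sided Estimate}
\begin{thm}\label{main}
For every steep family, every $\la\in\Lambda$ and every $f\in\cC_\la$,
\begin{equation}\label{two}
\tfrac1{14}\,\Omega(f;\Psi_\la)\le\|S_\la f-f\|\le2\,\Omega(f;\Psi_\la).
\end{equation}
The convex function $\Psi_\la$ is unique up to an affine term.
\end{thm}
\begin{proof}
Let $\la=1$, $\Psi=\Psi_1$ and $\eps=\|Sf-f\|$. For $s>\eps$ the functions
$\varphi=s\Psi\pm f$ belong to $\cC$ and satisfy
$s-\eps\le S\varphi-\varphi\le s+\eps$. Apply Theorem \ref{almost} and let
$s\downarrow\eps$. The result is
\begin{equation}\label{key}
|Tf|\le\eps\,(14+T\Psi)\qquad\text{for all }T,
\end{equation}
which implies the left inequality.

Let $\omega=\Omega(f;\Psi)$ and $\varphi=\omega\Psi\pm f$. By \eqref{env},
$S\varphi\ge S\hat\varphi\ge\hat\varphi\ge\varphi-\omega$. Since
$S\varphi-\varphi=\omega\pm(Sf-f)$, this is the right inequality.

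The difference of two convex solutions belongs to $\cC$ and is fixed by $S$. By
\eqref{key} it is affine.
\end{proof}

The following consequence does not mention $\Psi_\la$. An averaging method that
does at least as well as $S_\la$ on convex functions does at most $15$ times
worse on all of $\cC_\la$.

\begin{cor}\label{compare}
Consider a steep family, and let $f\in\cC_\la$. Let $\nu$ be a probability
measure on $J$ with mean $m\in I$ such that $\int\psi\,d\nu\le S_\la\psi(m)$ for
all convex $\psi$ on $J$. Then
$$
\Big|\int f\,d\nu-f(m)\Big|\le15\,\|S_\la f-f\| .
$$
In particular, $\|S_{n'}f-f\|\le15\|S_nf-f\|$ for all integers $n'\ge n\ge1$ and
all $f\in\cC_n$.
\end{cor}
\begin{proof}
Let $\eps=\|S_\la f-f\|$ and $\varphi=\eps\Psi_\la\pm f$. By \eqref{key} and
\eqref{env}, $\hat\varphi\le\varphi\le\hat\varphi+14\eps$. Since
$\int\Psi_\la\,d\nu\le\Psi_\la(m)+1$, the function $f$ is $\nu$-integrable, and
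$$
-14\eps\le\int\varphi\,d\nu-\varphi(m)\le\eps\pm\Big(\int f\,d\nu-f(m)\Big).
$$
For independent observations from $P_m$, the mean of the first $n'$ is the
conditional expectation of the mean of the first $n$ given the sum of all $n'$.
By Jensen's inequality we may therefore take $\nu=W_{n'}(m,\cdot)$ and $\la=n$.
\end{proof}

In statistical terms, $S_nf(m)-f(m)$ is the bias of the plug-in estimator of
$f(m)$. In a steep family, additional observations can increase the maximal bias
by a factor of at most $15$.

\begin{rem}
Some restriction on $f$ is needed in these results. For $v=1$ and
$z^2=4\pi i\la$, the function $\mathrm{Re}\,e^{zx}$ is fixed by $S_\la$ and is
not affine.
\end{rem}

\section{Estimates in Terms of the Variance Function}
\subsection{A One-Sided Doubling Condition}
We now decide when $\Psi_\la$ can be replaced in \eqref{two} by the explicit
function $\la H$. By Lemma \ref{KOmega} below, this is the same as asking when
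\eqref{typeA} holds. The answer is stated in terms of $\kappa'$, which is the
inverse function of $\int dm/v(m)$. We put $\kappa'=-\infty$ on
$(-\infty,\theta_-]$ and $\kappa'=+\infty$ on $[\theta_+,\infty)$.

\begin{definition}
For $\theta<\theta+h$ in $\Theta$ let
\begin{gather*}
y=\kappa'(\theta+h)-\kappa'(\theta),\\
y_-=\kappa'(\theta)-\kappa'(\theta-h),\qquad
y_+=\kappa'(\theta+2h)-\kappa'(\theta+h).
\end{gather*}
We say that $v$ satisfies $\cD(R,\delta)$ if
$$
\min\{y_-,y_+\}\le Ry\qquad\text{whenever}\qquad hy\le\delta .
$$
\end{definition}

If $v$ satisfies $\cD(R,\delta)$, then $v/\la$ satisfies $\cD(R,\la\delta)$.

\begin{thm}\label{criterion}
For a steep family the following are equivalent.
\begin{enumerate}
\item[(i)] There is $\Gamma$ such that $K(f,1/\la)\le\Gamma\|S_\la f-f\|$ for
all $\la\in\Lambda$ with $\la\ge1$ and all $f$ continuous on $J$ with
$K(f,1)<\infty$.
\item[(ii)] There is $\Gamma$ such that this inequality holds for
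$\la=1,2,\dots$ and $f(x)=|x-t|$, $t\in I$.
\item[(iii)] The variance function satisfies $\cD(R,\delta)$ for some
$R,\delta>0$.
\end{enumerate}
Under $\cD(R,\delta)$ the inequality in (i) holds for each $\la\in\Lambda$ with
a constant depending only on $R$ and on a positive lower bound for $\la\delta$.
\end{thm}

\subsection{Auxiliary Estimates}
The first lemma uses a double envelope, as in the regularization of Lasry and
Lions \cite{LL}.

\begin{lem}\label{KOmega}
If $f$ is continuous on $J$, then
$\frac12K(f,1/\la)\le\Omega(f;\la H)\le2K(f,1/\la)$.
\end{lem}
\begin{proof}
Let $\la=1$. We have $|Tf|\le2\|f-g\|+\|vg''\|\,TH$ for triples in $I$, and by
continuity for triples in $J$. This proves the right inequality.

Let $\omega=\Omega(f;H)<\infty$, and work on $I$. Define $g_1$ so that
$g_1+\omega H$ is the greatest convex minorant of $f+\omega H$. Define $g$ so
that $g-\omega H$ is the least concave majorant of $g_1-\omega H$. Applying
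\eqref{env} to $\omega H\pm f$ gives $f-\omega\le g_1\le f$ and then
$g_1\le g\le f+\omega$.

At a point where $g=g_1$, the function $g+\omega H$ has a supporting line,
because $g_1+\omega H$ has one. Near a point where $g>g_1$, the function
$g-\omega H$ is affine, so $g+\omega H$ is convex there. A continuous function
with a local supporting line at every point is convex. Hence both $\omega H+g$
and $\omega H-g$ are convex. It follows that $g'$ is locally Lipschitz with
$|vg''|\le\omega$, and $K(f,1)\le2\omega$.
\end{proof}

In the next three lemmas $\la=1$. Put
$$
\eta(m)=E_mD(X,m)+P_m(J\setminus I),\qquad d(t)=E_t|X-t| .
$$

\begin{lem}\label{eta}
Suppose that $\eta(m)\ge\eta_0>0$ on $I$. If $f$ is continuous on $J$ and
$K(f,1)<\infty$, then
$$
K(f,1)\le(14+42/\eta_0)\,\|Sf-f\| .
$$
\end{lem}
\begin{proof}
The function $H_0=H+1_{J\setminus I}$ belongs to $\cC$, and $SH_0-H_0=\eta\le3$
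on $I$ by \eqref{SH}. Let $\eps=\|Sf-f\|$ and $s>\eps/\eta_0$. By Proposition
\ref{direct} we may apply Theorem \ref{almost} to $sH_0\pm f$. This gives
$|Tf|\le s\,TH+7(3s+\eps)$ for triples in $I$, and by continuity for triples in
$J$. Hence $\Omega(f;H)\le(7+21/\eta_0)\eps$, and Lemma \ref{KOmega} applies.
\end{proof}

We bound $\eta$ from below in two steps. First we show that each $P_t$ has at
least one tail that is light on the scale $d(t)$.

\begin{lem}\label{tail}
Assume $\cD(R,\delta)$ and let $\rho=7^{-3}\min\{\delta,1/(R+1)\}^3$. For every
$t\in I$ there is a choice of sign such that
\begin{equation}\label{light}
E_t\exp\big(\pm\rho\,(X-t)/d(t)\big)\le e .
\end{equation}
\end{lem}
\begin{proof}
Put $Z=X-t$, $d=d(t)$ and $k(s)=\ln E_te^{sZ}$. We write
$k'(s)=\kappa'(\theta_t+s)-t$ for all real $s$. Let
$s_\pm=\sup\{s>0:k(\pm s)\le1\}$. By symmetry assume $s_+\ge s_-$, and write
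$s=s_+$. There is nothing to prove if $s=\infty$. Otherwise $k(\pm s_\pm)\le1$
by Fatou's lemma, and it suffices to show that $sd\ge\rho$.

Either $k(s)=1$ or $\theta_t+s=\theta_+$. In both cases $k'(s)\ge1/s$. Likewise
$k'(-s_-)\le-1/s_-\le-1/s$. On the other hand $E_te^{sZ/2}\ge1$ and
$Z_+\le\frac4{es}e^{sZ/4}$, so H\"older's inequality gives
$$
k'(s/2)\le E_t[Z_+e^{sZ/2}]
\le(E_tZ_+)^{1/3}\big(E_t[Z_+e^{3sZ/4}]\big)^{2/3}\le d^{1/3}(4/s)^{2/3}.
$$
In the same way $-k'(-s_-/2)\le d^{1/3}(4/s_-)^{2/3}$.

Put $z=0$ if $s_-\le s/2$, and $z=s_-/2$ otherwise. The interval
$[\theta_t-z,\theta_t+s/2]$ lies in $\Theta$ and has length $h\le s$. The
increment of $\kappa'$ on it satisfies
$$
sy\le(4^{2/3}+8^{2/3})(sd)^{1/3}\le7(sd)^{1/3}.
$$
The two adjacent intervals of length $h$ reach $\theta_t+s$ and $\theta_t-s_-$,
so $y_\pm\ge1/s-y$. By $\cD(R,\delta)$, either $sy\ge hy>\delta$ or
$1/s-y\le Ry$. Thus $sy\ge\min\{\delta,1/(R+1)\}$, and $sd\ge\rho$.
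\end{proof}

\begin{lem}\label{lower}
Let $0<\rho\le1$, and suppose that for every $t\in I$ inequality \eqref{light}
holds with some sign. Then $\eta(m)\ge6(\rho^2/880)^3$ for all $m\in I$.
\end{lem}
\begin{proof}
Put $a=\rho/2$ and $\tau=a^2/220$. We must show that $\eta(m)\ge6\tau^3$, and we
may assume that $\eta(m)<\tau^2$.

Let $t$ be a median of $P_m$. Since $P_m(J\setminus I)<1/2$, we have $t\in I$.
With $P_m$-probability at least $1/2$ we have $D(X,m)\ge D(t,m)$. Hence, by
\eqref{Pinsker},
\begin{equation}\label{close}
D(t,m)<2\tau^2,\qquad\TV(t,m)<\tau .
\end{equation}
By symmetry let the sign at $t$ be $+$, and put $Y=\rho(X-t)/d(t)$. Then
$$
E_tY=0,\qquad E_tY_+=a,\qquad E_te^Y\le e,\qquad p:=P_t(Y\le0)\ge1/3 .
$$
The exponential bound gives $E_tY_+^2\le4/e<3/2$ and
$E_t[Y_+^2e^{Y/2}]\le16/e<6$.

Let $\xi=a/36$. The probability measure proportional to $e^{\xi Y}P_t$ is $P_x$
for some $x\in I$ with $x>t$. Since $E_te^{\xi Y}\ge1$,
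$$
\rho\,\frac{x-t}{d(t)}=E_xY\le E_t[Y_+e^{\xi Y}]
\le a+\xi E_t[Y_+^2e^{Y/2}]\le\frac{7a}6 .
$$
Next, $E_t(Y-a)_+=E_t(a-Y_+)_+\ge a/3$, so $E_t(Y-7a/6)_+\ge a/6$. By the
Cauchy--Schwarz inequality,
$$
P_t(X>x)\ge P_t(Y>7a/6)\ge a^2/54>4\tau .
$$
Thus $P_m(X>x)>3\tau$ by \eqref{close}.

We also have $E_t[e^{\xi Y};Y\le0]\le p$ and $E_t[e^{\xi Y};Y>0]\ge1-p+\xi a$.
So $P_x(Y\le0)\le p/(1+\xi a)$, and
$$
\TV(x,t)\ge\frac13\cdot\frac{\xi a}{1+\xi a}>\frac{a^2}{110}=2\tau .
$$
By \eqref{close} and \eqref{Pinsker}, $D(x,m)>2\tau^2>D(t,m)$. Since $x>t$ and
$D(\cdot,m)$ decreases to the left of $m$, this forces $x>m$. Therefore
$\eta(m)\ge D(x,m)P_m(X>x)\ge6\tau^3$.
\end{proof}

\subsection{Proof of Theorem \ref{criterion}}
Assume (iii). The family $W_\la$ satisfies $\cD(R,\la\delta)$. Lemmas
\ref{tail}, \ref{lower} and \ref{eta}, applied to this family, give (i) and the
last assertion of the theorem.

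Let $f_t(x)=|x-t|$. Rounding off the corner shows that $K(f_t,1)<\infty$, so (i)
implies (ii).

Assume (ii). For $m\le t$ we have $S_nf_t(m)-f_t(m)=2\int(u-t)_+W_n(m,du)$,
which increases in $m$ by \eqref{LR}. Similarly the error decreases for
$m\ge t$. Hence $\|S_nf_t-f_t\|=S_nf_t(t)\le\sqrt{v(t)/n}$, and Lemma
\ref{KOmega} gives
\begin{equation}\label{corner}
\Omega(f_t;nH)\le2\Gamma\sqrt{v(t)/n}.
\end{equation}

Put $\delta=1/(36\Gamma^2)$ and take $[\theta,\theta+h]\subset\Theta$ with
$hy\le\delta$. Choose an integer $n\ge1$ with $\delta/2\le nhy\le\delta$. By the
mean value theorem there is $t\in[\kappa'(\theta),\kappa'(\theta+h)]$ with
$v(t)=y/h$. Let $0<r<\min\{y_-,y_+\}$. Then $t\pm r\in I$; when $y_+$ or $y_-$
is infinite this follows from steepness. Moreover
$\theta-h\le\theta_{t-r}<\theta_{t+r}\le\theta+2h$. So for $T=T_{t-r,t,t+r}$,
$$
Tf_t=r,\qquad TH\le\tfrac r2(\theta_{t+r}-\theta_{t-r})\le\tfrac32rh .
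$$
Substituting this in \eqref{corner} and multiplying by $nh$, we obtain
$$
\frac{nhr}{1+\frac32nhr}\le2\Gamma\sqrt{nhy}\le\frac13 .
$$
Hence $nhr\le2/3$ and $r\le4y/(3\delta)=48\Gamma^2y$. This is
$\cD(48\Gamma^2,\delta)$.\qed

\section{Examples of Variance Functions}
\subsection{Variance Functions That Are Monotone Near the Ends}
We call $v$ unimodal if it is nondecreasing to the left and nonincreasing to the
right of some point of $[A,B]$. Monotone functions are included.

\begin{thm}\label{classes}
There is an absolute constant $\Gamma_0$ with the following property. Consider a
steep family, and let $f$ range over the continuous functions on $J$ with
$K(f,1)<\infty$.
\begin{enumerate}
\item[(a)] If $v$ is unimodal, then \eqref{typeA} holds with $\Gamma=\Gamma_0$
for all $\la\in\Lambda$.
\item[(b)] If $v$ is monotone near each end of $I$, then \eqref{typeA} holds
with some $\Gamma=\Gamma(v)$ for all $\la\in\Lambda$, $\la\ge1$, and with
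$\Gamma=\Gamma_0$ for all $\la\in\Lambda$, $\la\ge\la_0(v)$.
\end{enumerate}
Case (b) occurs whenever $v$ is algebraic or the family is infinitely divisible.
\end{thm}
\begin{proof}
By Proposition \ref{direct} and Theorem \ref{criterion}, it is enough to verify
$\cD(2,\delta)$ for all $\delta$ in case (a), and for some $\delta$ in case (b).
Note that, by steepness, an end of $\Theta$ near which $\kappa''$ is bounded
must be infinite.

(a) The case of constant $v$ is trivial. Otherwise the analytic function
$\kappa''$ is strictly monotone on each side of its mode. By symmetry assume
$\kappa''(\theta)\le\kappa''(\theta+h)$. Then $\kappa''\ge\kappa''(\theta)$ on
$[\theta,\theta+h]$, and $\kappa''\le\kappa''(\theta)$ to the left of $\theta$.
Hence $\theta_-=-\infty$ and $y_-\le y$.

(b) Suppose that there are intervals $[\theta^{(k)},\theta^{(k)}+h_k]$ with
$h_ky_k\to0$ for which both adjacent increments exceed $2y_k$. If infinitely
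many of them meet a fixed compact subset of $\Theta$, then $h_k\to0$ along
these. The ratios of the increments then tend to $1$, a contradiction. So by
symmetry we may assume $\theta^{(k)}\to\theta_+$. If $\kappa''$ is nonincreasing
near $\theta_+$, then $\theta_+=\infty$ and the right increment is eventually at
most $y_k$. If $\kappa''$ is nondecreasing on $[\theta^*,\theta_+)$, then
$h_k^2\kappa''(\theta^*)\le h_ky_k\to0$. So eventually
$\theta^{(k)}-h_k\ge\theta^*$, and the left increment is at most $y_k$. Both
cases are contradictory.

The derivative of a nonconstant algebraic function has finitely many zeros. For
an infinitely divisible family, the L\'evy--Khintchine formula shows that
$\kappa''$ is the Laplace transform of a positive measure. Then
$v'(m)=(\ln\kappa'')'(\theta_m)$ is nondecreasing, so $v$ is convex. In both
situations $v$ is monotone near each end of $I$.
\end{proof}

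Part (a) gives one constant for the five classical operators of Section 1.1, for
all the powers $m^p$ with $p\ge1$, and for $m\sqrt{1+\eps m^2}$ and
$m^2\sqrt{1+\eps m^2}$ on $(0,\infty)$ with every $\eps>0$. Part (b) covers
$1+m^2$, $\sqrt{1+\eps m^2}$ and $(1+\eps m^2)^{3/2}$ on $\R$. The value of
$\Gamma_0$ given by the proof is very large. For a specific family, Lemma
\ref{eta} can do much better.

\begin{example}
Consider the Bernstein operators, and put $V(m)=m(1-m)/n$. Let $X$ have law
$W_n(m,\cdot)$ and let $Z=X-m$. Taylor's formula, Jensen's inequality and the
concavity of $V$ give
$$
nD(X,m)=Z^2\int_0^1\frac{(1-s)\,ds}{V(m+sZ)}\ge\frac{Z^2}{2(V(m)+V'(m)Z/3)} .
$$
Here $EZ^2=V$ and $EZ^3=VV'$. With $z=nm(1-m)$, the Cauchy--Schwarz inequality
yields
$$
E\,nD(X,m)\ge\frac{3V}{6V+2V'^2}\ge\frac{3z}{6z+2}.
$$
The points $0$ and $1$ carry mass at least $(1-2z)_+$. So $\eta\ge3/10$ for the
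family $W_n$. By Lemma \ref{eta}, \eqref{typeA} holds with $\Gamma=154$ for all
$n\ge1$ and all $f\in C[0,1]$.
\end{example}

\begin{example}
The function $\Psi_\la$ is sometimes explicit. It is $\la x^2$ for $v=1$ and
$\la/x$ for $v=m^3$. For $v=m^2$ it is a positive multiple of $-\ln x$. For the
Bernstein operators, the series in the proof of Proposition \ref{Poisson}
identifies $-\Psi_n$ with the mean absorption time of the Wright--Fisher chain.
\end{example}

\subsection{Failure of the Strong Converse Inequality}
\begin{example}
Let $\mu=\sum_{j\ge0}e^{-j^3}\delta_j$. Here $\Theta=\R$, so the family is
steep. At parameter $\theta$, the ratio of the masses at $j+1$ and $j$ is
$\exp(\theta-3j^2-3j-1)$. If $|\theta-3k^2|\le2k$, this ratio is at most
$e^{-k}$ for $j\ge k$ and at least $e^{k-1}$ for $j<k$. Hence
$$
\kappa'(\theta)=k+O(e^{-k})\qquad\text{for }|\theta-3k^2|\le2k .
$$
Take $\theta=3k^2-2k$ and $h=4k$. Then $y=O(e^{-k})$ and $hy\to0$. Since
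$\theta+2h=3(k+1)^2-3$ and $\theta-h=3(k-1)^2-3$, both $y_+$ and $y_-$ tend to
$1$. Thus $\cD(R,\delta)$ fails for all $R$ and $\delta$.

By Theorem \ref{criterion}, no constant $\Gamma$ makes \eqref{typeA} true for
this family. Its errors are still described by Theorem \ref{main}, and they
still satisfy Corollary \ref{compare}.
\end{example}

\begin{thebibliography}{99}
\bibitem{Abel} U. Abel, Simultaneous approximation by operators of exponential
type, arXiv:2309.09099.
\bibitem{AC} J. A. Adell and D. C\'ardenas-Morales, Strong converse inequalities
for Bernstein polynomials with explicit asymptotic constants, arXiv:2409.03382.
\bibitem{AS} J. A. Adell and C. Sang\"uesa, A strong converse inequality for
gamma-type operators, {\it Constr. Approx.} 15 (1999), 537--551.
\bibitem{BB} B. Baj\v sanski and R. Bojani\'c, A note on approximation by
Bernstein polynomials, {\it Bull. Amer. Math. Soc.} 70 (1964), 675--677.
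\bibitem{BN} O. Barndorff-Nielsen, {\it Information and Exponential Families in
Statistical Theory}, Wiley, 1978.
\bibitem{BI} W. Bryc and M. E. H. Ismail, Approximation operators, exponential,
$q$-exponential, and free exponential families, arXiv:math/0512224.
\bibitem{CS} L. Caffarelli and L. Silvestre, Regularity theory for fully
nonlinear integro-differential equations, {\it Comm. Pure Appl. Math.} 62
(2009), 597--638.
\bibitem{Dit} Z. Ditzian, Polynomial approximation and $\omega^r_\varphi(f,t)$
twenty years later, arXiv:0709.2729.
\bibitem{DI} Z. Ditzian and K. G. Ivanov, Strong converse inequalities,
{\it J. Anal. Math.} 61 (1993), 61--111.
\bibitem{IM} M. E. H. Ismail and C. P. May, On a family of approximation
operators, {\it J. Math. Anal. Appl.} 63 (1978), 446--462.
\bibitem{Jor} B. J\o rgensen, {\it The Theory of Dispersion Models}, Chapman and
Hall, 1997.
\bibitem{KZ} H.-B. Knoop and X.-L. Zhou, The lower estimate for linear positive
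operators (II), {\it Results Math.} 25 (1994), 315--330.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert
spaces, {\it Israel J. Math.} 55 (1986), 257--266.
\bibitem{LM} G. Letac and M. Mora, Natural real exponential families with cubic
variance functions, {\it Ann. Statist.} 18 (1990), 1--37.
\bibitem{May} C. P. May, Saturation and inverse theorems for combinations of a
class of exponential-type operators, {\it Canad. J. Math.} 28 (1976),
1224--1250.
\bibitem{San} C. Sang\"uesa, Lower estimates for centered Bernstein-type
operators, {\it Constr. Approx.} 18 (2002), 145--159.
\bibitem{Sato} K. Sat\^o, Global approximation theorems for some
exponential-type operators, {\it J. Approx. Theory} 32 (1981), 32--46.
\bibitem{Sha} M. Shaked, On mixtures from exponential families, {\it J. Roy.
Statist. Soc. Ser. B} 42 (1980), 192--198.
\bibitem{Tot88} V. Totik, Uniform approximation by exponential-type operators,
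{\it J. Math. Anal. Appl.} 132 (1988), 238--246.
\bibitem{Tot94} V. Totik, Approximation by Bernstein polynomials, {\it Amer. J.
Math.} 116 (1994), 995--1018.
\bibitem{Tot94b} V. Totik, Strong converse inequalities, {\it J. Approx. Theory}
76 (1994), 369--375.
\bibitem{Vol} O. Volkov, Sharp simultaneous asymptotic expansions for
sample-mean operators from natural exponential families, arXiv:2611.28165.
\end{thebibliography}
\end{document}
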